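\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\orth}{orth}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for\\ Federated Compositional Muon Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedCoMuon and its variance-reduced variant FedCoMuon-VR, recently introduced by Yan and Huang, are Muon optimizers for distributed compositional problems. Their main theorem gives FedCoMuon-VR a sample complexity of $O(\epsilon^{-3})$. The original analysis of the two methods takes fourteen lemmas, largely because it estimates the averaged momentum and the disagreement between clients separately. We give a self-contained proof with three short lemmas that never makes this split. Specifically, each local momentum is a weighted mean of past gradient estimates, in which every estimate up to the last communication has already been averaged over the clients. This one identity controls the whole momentum error. We recover both convergence theorems for the unchanged algorithms, with all their explicit constants and over their full parameter ranges. In addition, our bounds hold in the nuclear norm, and the $O(\epsilon^{-3})$ complexity needs no separate heterogeneity assumption.
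\end{abstract}

\section{Introduction}

In federated learning~\citep{mcmahan2017}, clients take several optimization steps on their own data before a server averages the results. When the goal is robustness or fast adaptation, a client's loss is often a nonlinear function of an expectation. Plugging in a sample then gives a biased gradient, so the client must also track the inner expectation~\citep{gao2022,huang2022}.

For models whose parameters are matrices, Muon~\citep{jordan2024} moves along the orthogonal polar factor of a momentum matrix. Recently, \citet{yan2026} combined this step with local updates and compositional tracking. They proved explicit bounds that give sample complexity $O(\epsilon^{-4})$ for FedCoMuon and, as their main result, $O(\epsilon^{-3})$ for FedCoMuon-VR. Since orthogonalization is nonlinear, a proof has to control the momentum of every client, and not just the mean. They do so by bounding first the error of the mean and then the spread around it. Every tracking error is therefore carried through two chains of estimates. This suggests the following question:
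\textit{Can one estimate the local momenta in a single pass, without weakening the theorems?}

We show that one can. Unrolling the momentum \emph{through} the communication rounds gives
\[
M_t=\sum_{s=0}^t w_{t,s}\,P_{t,s}Z_s ,
\]
where $Z_s$ lists the clients' gradient estimates, the weights $w_{t,s}$ sum to one, and each $P_{t,s}$ is either the identity or the average over clients. Neither operator enlarges an estimation error, and the average cancels heterogeneity exactly. Our contributions are the following.

\begin{itemize}
\item We prove one descent bound for local Muon with arbitrary gradient estimates (Lemma~\ref{lem:descent}). For the main theorem, it takes the place of five lemmas of \citet{yan2026}: those on the mean and the spread of the gradient estimates, those on the mean and the spread of the momenta, and their descent lemma.

\item We deduce the main theorem (Theorem~\ref{thm:vr}) from this bound, a bound on how far the models move, and one standard variance recursion. All three are proved here. Since each tracking error is counted only once, the factor $2+\sqrt6\rho\tau$ in the original bound improves to $2$.

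\item We obtain the FedCoMuon theorem (Theorem~\ref{thm:plain}) from the same descent bound. Comparing the inner tracker with the averaged model removes the block-by-block recursion of the original proof, together with its condition $\alpha\tau\le1$.
\end{itemize}

\section{Related Work}

\subsection{Federated Learning}
Periodic model averaging is the basis of FedAvg~\citep{mcmahan2017}. It is customary to analyze it along the mean of the local models, even between communications~\citep{stich2019}. \citet{wang2021} wrote such methods using a mixing matrix that alternates between the identity and an averaging matrix. We borrow both devices, and apply the second to the momentum.

\subsection{Compositional Optimization}
The moving-average tracker of the inner function, and the one-step estimate of its error that we adapt, are due to \citet{wang2017}. Subsequently, \citet{yuan2020} brought the STORM estimator of \citet{cutkosky2019} to compositional problems and stated its error recursion for a generic map. Our Lemma~\ref{lem:storm} is this known recursion, and we claim no novelty for it. In the federated setting, \citet{gao2022} studied local compositional momentum, and \citet{huang2022} used the three recursive trackers that reappear in FedCoMuon-VR. The latter paper also notes that bounded gradients imply part of its heterogeneity assumption.

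\subsection{Muon-Based Optimization}
\citet{cutkosky2020} analyzed normalized SGD by bounding the gradient norm in terms of the momentum error, and then unrolling that error. \citet{li2025} and \citet{kovalev2025} carried this argument over to Muon, and our Lemma~\ref{lem:descent} is a federated form of it. \citet{zhang2025} analyzed local Muon with momentum averaging for single-level objectives, and observed that bounded steps alone control the model drift. Their proof separates the consensus error of the momentum from the error of its mean. The same separation appears in \citet{yan2026}, which is the closest work to ours, and more recently in the single-level variance-reduced analysis of \citet{qin2026}. Our simplification consists in dispensing with it.

\paragraph{Notation.}
Let $[K]=\{1,\dots,K\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the \emph{Frobenius} norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm. Thus $\|A\|\le\|A\|_*\le\sqrt n\|A\|$ on $\R^{m\times n}$. For a random family $X=(X^k)_{k\in[K]}$, put
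\[
\bar X=\frac1K\sum_{k=1}^KX^k,\qquad (PX)^k=\bar X,\qquad
|X|_p=\Big(\frac1K\sum_{k=1}^K\E\|X^k\|^p\Big)^{1/p}.
\]
Then $P^2=P$ and $|PX|_1\le|X|_1\le|X|_2$. A single matrix is identified with the family that equals it on every client. For $H=(H_1,\dots,H_d)\in\R^{m\times nd}$ and $v\in\R^d$, we abbreviate $H\cdot v=H(v\otimes I_n)=\sum_iv_iH_i$, so that $\|H\cdot v\|\le\|H\|\|v\|$.

\section{Preliminaries}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{W\in\R^{m\times n}}F(W)=\frac1K\sum_{k=1}^KF^k(W),\qquad F^k(W)=f^k(g^k(W)),
\end{equation}
where $g^k(W)=\E\, g^k(W;\xi^k)\in\R^d$ and $f^k(y)=\E\, f^k(y;\zeta^k)\in\R$. The laws of the samples may depend on $k$. The chain rule reads $\nabla F^k(W)=\nabla g^k(W)\cdot\nabla f^k(g^k(W))$. Our assumptions are those of \citet{yan2026}, with the same numbering. Each is imposed for all clients and all arguments.

\begin{assumption}[Lower bound]\label{as:lower}
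$F_*=\inf_WF(W)$ is finite.
\end{assumption}

\begin{assumption}[Stochastic oracles]\label{as:oracle}
All samples are independent. The oracles $g^k(W;\xi)$, $\nabla g^k(W;\xi)$ and $\nabla f^k(y;\zeta)$ have means $g^k(W)$, $\nabla g^k(W)$ and $\nabla f^k(y)$. Their mean squared errors are at most $\sigma_g^2$, $\sigma_{\nabla g}^2$ and $\sigma_f^2$, respectively.
\end{assumption}

\begin{assumption}[Second moments]\label{as:moment}
$\E\|\nabla g^k(W;\xi)\|^2\le C_g^2$ and $\E\|\nabla f^k(y;\zeta)\|^2\le C_f^2$.
\end{assumption}

\section{Federated Compositional Muon Methods}

In this section, we recall the two algorithms of \citet{yan2026} in a common form. Fix a step size $\eta>0$ and an integer communication period $\tau\ge1$. For $t\ge1$, let $P_t=P$ if $\tau$ divides $t$, and $P_t=I$ otherwise. For a compact singular value decomposition $M=U\Sigma V^\top$, let $\orth(M)=UV^\top$. As in the original theorems, this factor is computed exactly. Both algorithms start from a common model $W_0$ and from $M_0=P_0Z_0$, and for $t\ge1$ they set
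\begin{equation}\label{eq:iteration}
X_t^k=W_{t-1}^k-\eta\orth(M_{t-1}^k),\qquad
W_t=P_tX_t,\qquad
M_t=P_t\big((1-\rho)M_{t-1}+\rho Z_t\big).
\end{equation}
The output is drawn uniformly from $\bar W_0,\dots,\bar W_{T-1}$. It remains to specify $P_0\in\{I,P\}$ and the gradient estimates $Z_t$.

\subsection{FedCoMuon Algorithm}
Here $P_0=I$, the momentum parameter $\rho$ is called $\beta$, and the oracles are queried before the models are averaged. With $X_0=W_0$ and $u_0^k=g^k(W_0;\xi_0^k)$,
\begin{align*}
u_t^k&=(1-\alpha)u_{t-1}^k+\alpha g^k(X_t^k;\xi_t^k) &&(t\ge1),\\
Z_t^k&=\nabla g^k(X_t^k;\xi_t^k)\cdot\nabla f^k(u_t^k;\zeta_t^k) &&(t\ge0).
\end{align*}

\subsection{FedCoMuon-VR Algorithm}
Here $P_0=P$ and $Z_t^k=H_t^k\cdot v_t^k$. The initial values $u_0^k$, $H_0^k$ and $v_0^k$ are the means over $j=1,\dots,b$ of $g^k(W_0;\xi_{0,j}^k)$, $\nabla g^k(W_0;\xi_{0,j}^k)$ and $\nabla f^k(u_0^k;\zeta_{0,j}^k)$. For $t\ge1$,
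\begin{align*}
u_t^k&=g^k(W_t^k;\xi_t^k)+(1-\alpha)\big(u_{t-1}^k-g^k(W_{t-1}^k;\xi_t^k)\big),\\
v_t^k&=\Pi_{C_f}\big[\nabla f^k(u_t^k;\zeta_t^k)+(1-\beta)\big(v_{t-1}^k-\nabla f^k(u_{t-1}^k;\zeta_t^k)\big)\big],\\
H_t^k&=\Pi_{C_g}\big[\nabla g^k(W_t^k;\xi_t^k)+(1-\gamma)\big(H_{t-1}^k-\nabla g^k(W_{t-1}^k;\xi_t^k)\big)\big],
\end{align*}
where $\Pi_C$ is the Euclidean projection onto $\{x:\|x\|\le C\}$.

\section{Convergence Analysis}

In this section, we state the two convergence theorems. Each gives first the bound that our argument produces, and then the original bound as a consequence. The proofs are in the Appendix, and the main theorem needs only Appendices~\ref{app:common} and~\ref{app:vr}. Throughout, $T\ge1$ is an arbitrary integer and
\[
r=\eta\sqrt n,\qquad L_F=C_fL_g+C_g^2L_f,\qquad
R=\frac{F(W_0)-F_*}{\eta T}+\frac{L_Fn\eta}{2},\qquad
\mathcal G=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar W_t)\|_* .
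\]
The original theorems bound the same average in the Frobenius norm, which is at most $\mathcal G$.

\subsection{Convergence Properties of FedCoMuon}

\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla g^k$ is $L_g$-Lipschitz and $\nabla f^k$ is $L_f$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient heterogeneity]\label{as:delta}
$\frac1K\sum_k\|\nabla F^k(W)-\nabla F(W)\|^2\le\delta^2$.
\end{assumption}

\begin{theorem}\label{thm:plain}
Let Assumptions~\ref{as:lower}--\ref{as:delta} hold and let $0<\alpha,\beta<1$. Put
\[
\sigma^2=C_g^2\sigma_f^2+C_f^2\sigma_{\nabla g}^2,\qquad
\varepsilon_g^2=\frac{\sigma_g^2}{\alpha T}+\alpha\sigma_g^2+\frac{C_g^2r^2(1+\alpha\tau)^2}{\alpha^2}.
\]
Then FedCoMuon satisfies
\begin{equation}\label{eq:plain}
\mathcal G\le R+2\sqrt n\Big[\frac{C_gL_f\sigma_g+\sigma}{\beta T}+\frac{L_Fr}{\beta}+\beta\tau\delta
+C_gL_f\varepsilon_g+L_F\tau r+\sigma\sqrt{\beta/K}+\sigma\beta\sqrt\tau\Big].
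\end{equation}
In particular, for $\alpha\tau\le1$ we obtain Theorem~1 of \citet{yan2026}:
\begin{align}
\mathcal G\le{}&R+2\sqrt n\Big[\frac{C_gL_f\sigma_g}{\beta T}
+\Big(\frac1{\beta T}+2\beta\tau\Big)(C_g\sigma_f+C_f\sigma_{\nabla g})+\beta\tau\delta+\sigma\sqrt{\beta/K}\notag\\
&+C_gL_f(1+2\beta\tau)\Big(\frac{4\sigma_g^2}{\alpha T}+\frac{86C_g^2r^2}{\alpha^2}+86\alpha\sigma_g^2\Big)^{1/2}
+L_Fr\Big(2\tau+\frac3\beta+4\beta\tau^2\Big)\Big].\label{eq:plain-old}
\end{align}
\end{theorem}

\begin{remark}[Complexity]
For $T\ge2$, take $\eta=T^{-3/4}$, $\alpha=\beta=T^{-1/2}$ and $\tau=\lfloor T^{1/4}\rfloor$. Every term of \eqref{eq:plain} is then $O(T^{-1/4})$. Accuracy $\mathcal G\le\epsilon$ thus costs $O(\epsilon^{-4})$ samples per client and $O(\epsilon^{-3})$ communication rounds.
\end{remark}

\subsection{Convergence Properties of FedCoMuon-VR}

\begin{assumption}[Mean-square smoothness]\label{as:ms}
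For $(\phi,L)=(g^k,C_g)$, $(\nabla g^k,L_g)$ and $(\nabla f^k,L_f)$, the corresponding oracle satisfies $\E\|\phi(y;\omega)-\phi(y';\omega)\|^2\le L^2\|y-y'\|^2$.
\end{assumption}

\begin{assumption}[Client heterogeneity]\label{as:pair}
$\|\nabla f^k(y)-\nabla f^j(y)\|\le\Delta_f$, $\|\nabla g^k(W)-\nabla g^j(W)\|\le\Delta_{\nabla g}$ and $\|g^k(W)-g^j(W)\|\le\Delta_g$.
\end{assumption}

\begin{theorem}\label{thm:vr}
Let Assumptions~\ref{as:lower}--\ref{as:moment} and~\ref{as:ms} hold, and let $0<\alpha,\beta,\gamma,\rho<1$ and $b\ge1$. Put $\kappa_a=\frac1{aTb}+2a$ and
\begin{gather*}
\varepsilon_u^2=\sigma_g^2\kappa_\alpha+\frac{2C_g^2\tau r^2}{\alpha},\qquad
\varepsilon_H^2=\sigma_{\nabla g}^2\kappa_\gamma+\frac{2L_g^2\tau r^2}{\gamma},\\
\varepsilon_v^2=\sigma_f^2\kappa_\beta+\frac{4L_f^2}{\beta}\big(C_g^2\tau r^2+\alpha^2\sigma_g^2+\alpha^2\varepsilon_u^2\big).
\end{gather*}
Then, for any $\delta$ as in Assumption~\ref{as:delta}, FedCoMuon-VR satisfies
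\begin{equation}\label{eq:vr}
\mathcal G\le R+2\sqrt n\Big[\frac{2C_gC_f}{\rho T}+\frac{L_Fr}{\rho}+\rho\tau\delta
+C_f\varepsilon_H+C_g\varepsilon_v+C_gL_f\varepsilon_u+L_F\tau r\Big].
\end{equation}
In particular, under Assumption~\ref{as:pair} we obtain Theorem~2 of \citet{yan2026}:
\begin{equation}\label{eq:vr-old}
\mathcal G\le R+2\sqrt n\Big[\frac{4C_gC_f}{\rho T}+\frac{L_Fr}{\rho}+\sqrt6\,\rho\tau\Delta+(2+\sqrt6\,\rho\tau)\sqrt S\Big],
\end{equation}
where $\Delta^2=C_f^2\Delta_{\nabla g}^2+2C_g^2\Delta_f^2+2C_g^2L_f^2\Delta_g^2$ and
\begin{align*}
S={}&C_f^2\sigma_{\nabla g}^2\kappa_\gamma+2C_g^2\sigma_f^2\kappa_\beta
+2C_g^2L_f^2\sigma_g^2\Big[\kappa_\alpha+\frac{8\alpha^2}{\beta}(1+\kappa_\alpha)\Big]\\
&+4\tau r^2\Big[C_g^4L_f^2\Big(\frac2\alpha+\frac{4+16\alpha}{\beta}\Big)+\frac{C_f^2L_g^2}{\gamma}\Big]
+\tau^2r^2\Big(C_f^2L_g^2+C_g^4L_f^2+\frac{L_F^2}2\Big).
\end{align*}
\end{theorem}

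\begin{remark}[Complexity]
For $T\ge2$, take $\eta=\alpha=\beta=\gamma=T^{-2/3}$, $\rho=T^{-1/3}$, $b=\lceil T^{2/3}\rceil$ and $\tau=O(1)$. Every term of \eqref{eq:vr} is then $O(T^{-1/3})$, so $O(\epsilon^{-3})$ samples per client and $O(\epsilon^{-3})$ rounds suffice. Since $\|\nabla F^k\|\le C_gC_f$, the value $\delta=C_gC_f$ is always admissible. Hence these complexities do not require Assumption~\ref{as:pair}.
\end{remark}

\begin{remark}[Initialization]
The original proofs treat the initial momenta of FedCoMuon as synchronized, and the unprojected values $H_0^k$ and $v_0^k$ of FedCoMuon-VR as bounded by $C_g$ and $C_f$. The algorithms enforce neither property, and our proofs use neither.
\end{remark}

\section{Conclusion}

We gave a short proof of the convergence theorems for FedCoMuon and FedCoMuon-VR. Once the momentum is unrolled through the averaging steps, its error consists of the age of the gradients, the heterogeneity accumulated since the last communication, and the errors of the local estimators. No consensus estimate for the momentum is needed, and the resulting bounds are at least as strong as the original ones.

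\appendix

\section{Convergence Analysis of the Common Iteration}\label{app:common}

In this section, we analyze \eqref{eq:iteration} for arbitrary integrable estimates $Z_t$ and $0<\rho<1$, under Assumptions~\ref{as:lower}--\ref{as:delta}. We begin with three elementary facts.

First, Jensen's inequality gives $\|\nabla g^k\|\le C_g$ and $\|\nabla f^k\|\le C_f$, so $g^k$ is $C_g$-Lipschitz. The product bound
\begin{equation}\label{eq:product}
\|H\cdot v-H'\cdot v'\|\le\|H\|\,\|v-v'\|+\|H-H'\|\,\|v'\|
\end{equation}
then shows that every $\nabla F^k$, and hence $\nabla F$, is $L_F$-Lipschitz. Second, if the random matrix $Y$ does not depend on $k$, then
\begin{equation}\label{eq:pyth}
|X-Y|_2^2=|X-\bar X|_2^2+|\bar X-Y|_2^2 .
\end{equation}
Third, for $0<a<1$ and numbers $z_t\ge0$, summation over $t$ shows that
\begin{equation}\label{eq:sum}
z_t\le(1-a)z_{t-1}+c_t\quad(t\ge1)\qquad\Longrightarrow\qquad
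\sum_{t=0}^{T-1}z_t\le\frac1a\Big(z_0+\sum_{t=1}^{T-1}c_t\Big).
\end{equation}
For a sequence $x=(x_t)$ of families, we write
\[
\cA(x)=\frac1T\sum_{t=0}^{T-1}|x_t|_2^2,\qquad
\cV(x)=\frac1T\sum_{t=1}^{T-1}|x_t-x_{t-1}|_2^2 .
\]
By Cauchy--Schwarz, the time average of $|x_t|_2$ is at most $\cA(x)^{1/2}$.

\begin{lemma}[Model movement]\label{lem:move}
We have $\|\bar W_{t+1}-\bar W_t\|\le r$, $|W_t-\bar W_t|_2\le(\tau-1)r$ and $\cV(W)\le\tau r^2$.
\end{lemma}

\begin{proof}
Each local step has length at most $r$, because $\|\orth(M)\|^2=\operatorname{rank}M\le n$. Averaging preserves the mean, which gives the first claim. Every $W_t^k$ lies within $(\tau-1)r$ of the last common model, so \eqref{eq:pyth} gives the second. Finally, $|W_t-W_{t-1}|_2^2\le r^2$ unless $\tau$ divides $t$. In that case $W_t=\bar W_t$, and \eqref{eq:pyth} gives $|W_{t-1}-\bar W_t|_2^2\le(\tau-1)^2r^2+r^2$. This happens at most $T/\tau$ times, so $\cV(W)\le r^2+(\tau-1)^2r^2/\tau\le\tau r^2$.
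\end{proof}

For $0\le s\le t$, let $P_{t,s}=P_tP_{t-1}\cdots P_s$, which is either $I$ or $P$. Define the weights $w_{t,0}=(1-\rho)^t$ and $w_{t,s}=\rho(1-\rho)^{t-s}$ for $s\ge1$, and note that $\sum_{s=0}^tw_{t,s}=1$. For a sequence $x$ of families, put
\begin{equation}\label{eq:phi}
\Phi(x):=\frac1T\sum_{t=0}^{T-1}\Big|\sum_{s=0}^tw_{t,s}P_{t,s}x_s\Big|_1
\le\frac{|x_0|_1}{\rho T}+\frac1T\sum_{s=1}^{T-1}|x_s|_1 .
\end{equation}
The inequality holds because $P_{t,s}$ does not increase $|\cdot|_1$, while $\sum_{t\ge s}w_{t,s}$ equals $1/\rho$ for $s=0$ and $1$ for $s\ge1$.

\begin{lemma}[Descent with local momenta]\label{lem:descent}
Let $E_t^k=Z_t^k-\nabla F^k(\bar W_t)$. If $P_0=P$ or $\rho T\ge2$, then
\[
\mathcal G\le R+2\sqrt n\Big[\frac{L_Fr}{\rho}+\rho\tau\delta+\Phi(E)\Big].
\]
\end{lemma}

\begin{proof}
Since $\langle M,\orth(M)\rangle=\|M\|_*$, any two matrices $G$ and $M$ satisfy
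\[
\langle G,\orth(M)\rangle\ge\|M\|_*-\sqrt n\|M-G\|\ge\|G\|_*-2\sqrt n\|M-G\|.
\]
Let $G_t=\nabla F(\bar W_t)$. Smoothness gives
$F(\bar W_{t+1})\le F(\bar W_t)-\frac\eta K\sum_k\langle G_t,\orth(M_t^k)\rangle+L_Fr^2/2$.
Combining these inequalities, taking expectations and summing over $t$, we get
\begin{equation}\label{eq:descent}
\mathcal G\le R+\frac{2\sqrt n}{T}\sum_{t=0}^{T-1}|M_t-G_t|_1 .
\end{equation}
Now write $Z_s=G_s+D_s+E_s$, where $D_s^k=\nabla F^k(\bar W_s)-G_s$. Then $PD_s=0$ and $|D_s|_1\le\delta$. Unrolling \eqref{eq:iteration} gives $M_t=\sum_sw_{t,s}P_{t,s}Z_s$, and $P_{t,s}$ fixes $G_s$. Therefore
\begin{equation}\label{eq:key}
M_t-G_t=\sum_{s=0}^tw_{t,s}(G_s-G_t)+\sum_{s=0}^tw_{t,s}P_{t,s}D_s+\sum_{s=0}^tw_{t,s}P_{t,s}E_s .
\end{equation}
By Lemma~\ref{lem:move}, the first sum has norm at most
\[
L_Fr\sum_{s=0}^tw_{t,s}(t-s)=L_Fr\sum_{j=1}^t\sum_{s=0}^{t-j}w_{t,s}=L_Fr\sum_{j=1}^t(1-\rho)^j\le\frac{L_Fr}\rho .
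\]
In the second sum, only the terms with $P_{t,s}=I$ survive. There are $(t\bmod\tau)$ of these with $s\ge1$, each of weight at most $\rho$, so they contribute at most $\rho\tau\delta/2$ on average over $t$. The term $s=0$ survives only if $P_0=I$ and $t<\tau$. In that case $\rho T\ge2$, and it adds at most $\tau\delta/T\le\rho\tau\delta/2$ to the average. The third sum contributes $\Phi(E)$ by definition. Substituting into \eqref{eq:descent} finishes the proof.
\end{proof}

\section{Convergence Analysis of the FedCoMuon Algorithm}\label{app:plain}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Suppose first that $\beta T<2$. Smoothness between $W_0$ and $W_0-\eta T\orth(G_0)$ gives
$F_*\le F(W_0)-\eta T\|G_0\|_*+L_Fn\eta^2T^2/2$.
Also $\|G_t\|_*\le\|G_0\|_*+L_Fn\eta t$ by Lemma~\ref{lem:move}. Hence $\mathcal G\le R+L_Fn\eta T\le R+2\sqrt nL_Fr/\beta$, which implies \eqref{eq:plain}. We may thus apply Lemma~\ref{lem:descent} with $\rho=\beta$, and it remains to bound $\Phi(E)$.

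\emph{Inner tracker.}
Since $\bar X_t=\bar W_t$, Lemma~\ref{lem:move} and \eqref{eq:pyth} give $|X_t-\bar W_t|_2\le|X_t-\bar W_{t-1}|_2\le\tau r$ for $t\ge1$. Put $y_t^k=g^k(\bar W_t)$ and $e_t=u_t-y_t$. Then
\begin{align*}
e_t^k&=(1-\alpha)e_{t-1}^k+q_t^k+\alpha\big(g^k(X_t^k;\xi_t^k)-g^k(X_t^k)\big),\\
q_t^k&:=(1-\alpha)(y_{t-1}^k-y_t^k)+\alpha\big(g^k(X_t^k)-y_t^k\big),\qquad |q_t|_2\le C_gr(1+\alpha\tau).
\end{align*}
The samples drawn before time $t$ determine $X_t$, $e_{t-1}$ and $q_t$, and the last term of $e_t^k$ is centered given these samples. By convexity of the square,
$|e_t|_2^2\le(1-\alpha)|e_{t-1}|_2^2+|q_t|_2^2/\alpha+\alpha^2\sigma_g^2$.
As $|e_0|_2\le\sigma_g$, \eqref{eq:sum} yields $\cA(e)\le\varepsilon_g^2$.

\emph{Bias and noise.}
With $J_t^k=\nabla g^k(X_t^k;\xi_t^k)$, we have $E=B+N$, where
\begin{align*}
B_t^k&=J_t^k\cdot\big(\nabla f^k(u_t^k)-\nabla f^k(y_t^k)\big)+\big(\nabla g^k(X_t^k)-\nabla g^k(\bar W_t)\big)\cdot\nabla f^k(y_t^k),\\
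N_t^k&=J_t^k\cdot\big(\nabla f^k(u_t^k;\zeta_t^k)-\nabla f^k(u_t^k)\big)+\big(J_t^k-\nabla g^k(X_t^k)\big)\cdot\nabla f^k(y_t^k).
\end{align*}
Cauchy--Schwarz gives $|B_0|_1\le C_gL_f\sigma_g$ and $|B_t|_1\le C_gL_f|e_t|_2+C_fL_g\tau r$. So, by \eqref{eq:phi},
\[
\Phi(B)\le\frac{C_gL_f\sigma_g}{\beta T}+C_gL_f\varepsilon_g+L_F\tau r .
\]
Given the samples before time $t$, the $N_t^k$ are independent across clients. The second summand of $N_t^k$ is a centered function of $\xi_t^k$, and the first is centered even given $\xi_t^k$. Thus $\E\|N_t^k\|^2\le\sigma^2$, and the $N_t^k$ are orthogonal in $L^2$ for distinct pairs $(t,k)$. In particular $|PN_s|_2^2\le\sigma^2/K$. For $s\ge1$ we have $w_{t,s}\le\beta$, and fewer than $\tau$ such $s$ have $P_{t,s}=I$. Hence
\[
\Big|\sum_{s=1}^tw_{t,s}P_{t,s}N_s\Big|_2^2=\sum_{s=1}^tw_{t,s}^2|P_{t,s}N_s|_2^2\le\sigma^2\Big(\frac\beta K+\beta^2\tau\Big).
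\]
Adding the term $s=0$ gives $\Phi(N)\le\sigma/(\beta T)+\sigma\sqrt{\beta/K}+\sigma\beta\sqrt\tau$. Since $\Phi(E)\le\Phi(B)+\Phi(N)$, this proves \eqref{eq:plain}.

\emph{The original bound.}
Inequality \eqref{eq:plain-old} follows term by term from $\sigma\le C_g\sigma_f+C_f\sigma_{\nabla g}$, $\sqrt\tau\le\tau$ and $(1+\alpha\tau)^2\le4$.
\end{proof}

\section{Convergence Analysis of the FedCoMuon-VR Algorithm}\label{app:vr}

In this section, we prove the main theorem. Assumption~\ref{as:ms} implies Assumption~\ref{as:smooth} by Jensen's inequality, so Appendix~\ref{app:common} applies. All three trackers are instances of the following recursion of \citet{cutkosky2019}.

\begin{lemma}[Recursive tracker]\label{lem:storm}
Let the oracle $\phi^k(y;\omega)$ have mean $\phi^k(y)$ and mean squared error at most $\nu^2$, and let it be $L$-Lipschitz in mean square. Let $\Pi$ be a nonexpansive map that fixes every $\phi^k(y)$. Suppose that $0<a<1$ and
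\[
x_t^k=\Pi\big[\phi^k(y_t^k;\omega_t^k)+(1-a)\big(x_{t-1}^k-\phi^k(y_{t-1}^k;\omega_t^k)\big)\big],
\]
where the sample $\omega_t^k$ is independent of $(x_{t-1}^k,y_{t-1}^k,y_t^k)$. If the errors $e_t^k=x_t^k-\phi^k(y_t^k)$ satisfy $|e_0|_2^2\le\nu^2/b$, then
\[
\cA(e)\le\nu^2\kappa_a+\frac{2L^2}{a}\cV(y).
\]
\end{lemma}

\begin{proof}
Fix a client, omit its index, and condition on $(x_{t-1},y_{t-1},y_t)$. Before $\Pi$ is applied, the error equals $(1-a)e_{t-1}+Y-\E Y$, where
\[
Y=\big(\phi(y_t;\omega_t)-\phi(y_{t-1};\omega_t)\big)+a\,\phi(y_{t-1};\omega_t).
\]
The two summands have variances at most $L^2\|y_t-y_{t-1}\|^2$ and $a^2\nu^2$, and $\Pi$ does not increase the error. Hence
$|e_t|_2^2\le(1-a)|e_{t-1}|_2^2+2L^2|y_t-y_{t-1}|_2^2+2a^2\nu^2$.
Now apply \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vr}]
Let $e^u$, $e^H$ and $e^v$ be the tracking errors, with entries $u_t^k-g^k(W_t^k)$, $H_t^k-\nabla g^k(W_t^k)$ and $v_t^k-\nabla f^k(u_t^k)$. Since $\cV(W)\le\tau r^2$, Lemma~\ref{lem:storm} with $y=W$ gives $\cA(e^u)\le\varepsilon_u^2$ and $\cA(e^H)\le\varepsilon_H^2$. Next,
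\[
u_t^k-u_{t-1}^k=\big(g^k(W_t^k;\xi_t^k)-g^k(W_{t-1}^k;\xi_t^k)\big)+\alpha\big(g^k(W_{t-1}^k;\xi_t^k)-u_{t-1}^k\big),
\]
so $\cV(u)\le2C_g^2\tau r^2+2\alpha^2(\sigma_g^2+\varepsilon_u^2)$. The sample $\zeta_t^k$ is independent of $(v_{t-1}^k,u_{t-1}^k,u_t^k)$, so Lemma~\ref{lem:storm} with $y=u$ gives $\cA(e^v)\le\varepsilon_v^2$.

For $t\ge1$, the projection ensures $\|H_t^k\|\le C_g$. Comparing $Z_t^k$ with $\nabla F^k(W_t^k)$ by \eqref{eq:product}, and then $W_t^k$ with $\bar W_t$ by Lemma~\ref{lem:move}, we get
\[
|E_t|_1\le C_f|e_t^H|_2+C_g|e_t^v|_2+C_gL_f|e_t^u|_2+L_F\tau r .
\]
For $t=0$, Cauchy--Schwarz and Assumption~\ref{as:moment} give $|E_0|_1\le|H_0|_2|v_0|_2+C_gC_f\le2C_gC_f$. By \eqref{eq:phi},
\[
\Phi(E)\le\frac{2C_gC_f}{\rho T}+C_f\varepsilon_H+C_g\varepsilon_v+C_gL_f\varepsilon_u+L_F\tau r .
\]
Since $P_0=P$, Lemma~\ref{lem:descent} yields \eqref{eq:vr}.

\emph{The original bound.}
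Under Assumption~\ref{as:pair}, \eqref{eq:product} and Cauchy--Schwarz give
\[
\|\nabla F^k(W)-\nabla F^j(W)\|\le C_g(\Delta_f+L_f\Delta_g)+C_f\Delta_{\nabla g}\le\sqrt2\,\Delta ,
\]
so we may take $\delta=\sqrt2\,\Delta$. The squares of the last four terms in the bracket of \eqref{eq:vr} add up to
\begin{align*}
&C_f^2\sigma_{\nabla g}^2\kappa_\gamma+C_g^2\sigma_f^2\kappa_\beta
+C_g^2L_f^2\sigma_g^2\Big[\kappa_\alpha+\frac{4\alpha^2}{\beta}(1+\kappa_\alpha)\Big]\\
&\qquad+\tau r^2\Big[C_g^4L_f^2\Big(\frac2\alpha+\frac{4+8\alpha}{\beta}\Big)+\frac{2C_f^2L_g^2}{\gamma}\Big]+\tau^2r^2L_F^2 .
\end{align*}
This is at most $S$ term by term, where the last term uses $L_F^2/2\le C_f^2L_g^2+C_g^4L_f^2$. By Cauchy--Schwarz, those four terms sum to at most $2\sqrt S$, and \eqref{eq:vr-old} follows.
\end{proof}

\end{document}
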